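# On the price of stability for learning rate adaptation near a manifold of minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting the learning rate changes which minimum gradient descent finds. Rosca et al. (2023) observed that their drift adjusted learning rate (DAL) trades training stability against test performance. We ask how far any other rule can improve this trade-off. We study full-batch gradient descent with short steps near a nondegenerate manifold of minima, where the nonzero Hessian eigenvalues are simple and have linearly independent gradients.

A curve of minima can be followed arbitrarily closely with decreasing loss if and only if its velocity is a nonnegative combination of the negative eigenvalue gradients. Any other curve costs a total loss increase at least proportional to the distance of its velocity from this cone.

Stability also costs time. Following a mixture of two or more eigenvalue gradients to accuracy $\delta$ takes at least $\exp(\exp(c/\delta))$ steps, even if the loss may exceed its running minimum by a small fixed fraction. This applies to the gradient flow of the Hessian trace, for which $O(\delta^{-2})$ steps suffice when larger, but still bounded, relative spikes are allowed.

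## 1 Introduction

We want to know what learning rate adaptation can achieve without making training unstable. Changing the speed of the negative gradient flow (NGF) does not change its limit. A learning rate rule therefore selects a minimum only through *discretization drift*, the gap between gradient descent and the NGF.

Rosca et al. (2023) control this drift with the learning rate

$$h_{\rm DAL}(\theta)=\frac{2\|\nabla E\|}{\|\nabla^2E\,\nabla E\|}$$

and its variants DAL-$p$. In their experiments, variants with more drift are less stable and generalize better. They also suggest that the third order non-principal term of their modified flow acts through the gradients of the Hessian eigenvalues. That calculation (their Appendix B) leaves out the cross terms between different eigendirections.

We show that these two observations are connected: near a manifold of minima, the cross terms have to be paid for with increases of the loss. Our lower bounds allow the learning rates to be chosen with full knowledge of the training and test losses. They assume short steps and simple nonzero eigenvalues, and their constants depend on the loss.

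The paper is organized as follows.

- Section 2 describes the setting and the drift along the manifold.
- In Section 3 we bound the accumulated cross terms by the **total increase of the loss**. The same inequality shows that a monotone run which travels along the manifold must use the DAL learning rate on average. We give a sparse regression problem in which loss increases are necessary for generalization.
- In Section 4 we show that the bound identifies the right cone. From almost every nearby initialization, a **strictly decreasing** run can follow any nonnegative mixture of negative eigenvalue gradients.
- In Section 5 we show that stable runs need **doubly exponential time** to follow a mixture of linearly independent eigenvalue gradients. For two scalar linear networks that share a learning rate, the bound becomes a tower of exponentials.

**Notation**: $E$ is the loss, $\theta\in\mathbb R^D$ is the parameter, $\mathbf e_i$ is a standard basis vector and $\odot$ is the entrywise product. Eigenvalues are indexed from 1. The positive constants $c,C$ may change between lines and never depend on the run. All proofs are in Appendix A.

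## 2 Discretization drift near a manifold of minima

### 2.1 Limitations of existing analyses

The closest analyses fix an algorithm and compute its drift. Normalized gradient descent and gradient descent at the edge of stability descend the largest Hessian eigenvalue (Arora et al., 2022; MacDonald and Vidal, 2026). Label noise SGD descends the trace (Li et al., 2022). Such results cannot tell us whether the instability of a rule is necessary, since another rule might produce the same drift with a decreasing loss. To decide this we consider all learning rate sequences at once.

### 2.2 Setting

**Assumption.** The loss $E\ge0$ is $C^\infty$ and vanishes on a smooth embedded submanifold $M$ of codimension $m\ge2$. At each $y\in M$ the Hessian has exactly $m$ nonzero eigenvalues

$$\lambda_1(y)>\dots>\lambda_m(y)>0 .$$

They have smooth unit eigenvectors $u_i(y)$, which is automatic locally.

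This assumption holds throughout. We write $\Lambda=\operatorname{diag}(\lambda_i)$, $P_y$ for the orthogonal projection onto $T_yM$, and $\nabla_M$ for the gradient along $M$.

A **run** is a finite sequence

$$\theta_{t+1}=\theta_t-h_t\nabla E(\theta_t),\qquad h_t>0,\quad 0\le t<T .$$

It is **$\delta$-local** near a compact set $K\subset M$ if all iterates are within $\delta$ of $K$ and all steps have length at most $\delta$. If the learning rate is capped, as in the experiments with DAL, then steps taken close to $K$ are automatically short.

Let $E_t=E(\theta_t)$. We measure instability by the total increase

$$U=\sum_{t<T}\max(E_{t+1}-E_t,\,0).$$

A run with $U=0$ is *monotone*.

Let $\Phi(\theta)\in M$ be the limit of the NGF started at $\theta$, and put

$$y_t=\Phi(\theta_t),\qquad z_{t,i}=-h_t\,\nabla E(\theta_t)^Tu_i(y_t),\qquad \ell=\sum_{t<T}\|z_t\|^2 .$$

Any motion of $y_t$ is discretization drift. For a symmetric $m\times m$ matrix $N$, define

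$$\mathcal D_y(N)=\sum_{i,j}N_{ij}\,b_{ij}(y),\qquad b_{ij}=-\frac{P_y\nabla^3E[u_i,u_j]}{2(\lambda_i+\lambda_j)} .$$

This is the operator that gives the drift of SGD with normal noise covariance $N$ (Li et al., 2022). For a $\delta$-local run, Taylor expansion gives

$$y_{t+1}-y_t=\mathcal D_{y_t}(z_tz_t^T)+O(\delta\|z_t\|^2).\tag{1}$$

The diagonal terms are $b_{ii}=-\frac14\nabla_M\log\lambda_i$. In particular, the label noise flow has velocity $\mathcal D(\Lambda)=-\frac14\nabla_M\operatorname{tr}\nabla^2E$.

**Definition 2.1.** The **spectral cone** at $y$ is $\mathcal C_y=\{-\sum_ia_i\nabla_M\lambda_i(y):a_i\ge0\}$.

**Definition 2.2.** A run **$\delta$-follows** a $C^1$ curve $\gamma:[0,1]\to M$ if there are $0=\sigma_0\le\dots\le\sigma_T=1$ with $\sigma_{t+1}-\sigma_t\le\delta$ and $\|\theta_t-\gamma(\sigma_t)\|\le\delta$. The **price** of $\gamma$ is

$$\mathcal U(\gamma)=\lim_{\delta\downarrow0}\ \inf\{U:\text{the run $\delta$-follows }\gamma\}\in[0,\infty].$$

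## 3 The price of stability

Our basic estimate controls both the cross terms and the deviation from DAL.

**Theorem 3.1.** For each compact $K\subset M$ there are $\delta_0,C>0$ such that every $\delta$-local run near $K$, with $\delta\le\delta_0$, satisfies

$$\sum_{t<T}\Bigg(\sum_{i\ne j}|z_{t,i}z_{t,j}|+\|z_t\|^2\min\Big\{1,\Big|\frac{h_t}{h_{\rm DAL}(\theta_t)}-1\Big|\Big\}\Bigg)\le C(E_0+U+\delta\ell).\tag{2}$$

Steps from a point of $M$ count as zero. Consequently,

$$y_{t+1}-y_t=\sum_iz_{t,i}^2\,b_{ii}(y_t)+\mathrm{err}_t,\qquad\sum_{t<T}\|\mathrm{err}_t\|\le C(E_0+U+\delta\ell).\tag{3}$$

The constants do not depend on the number of steps. The proof uses a potential that measures how much of the loss lies in the sharper eigendirections. On a quadratic, a step that preserves the loss raises this potential unless the gradient is an eigenvector. The potential is bounded by a multiple of the loss, so it can rise repeatedly only if the loss keeps changing.

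**Remark 3.1 (DAL is forced).** A monotone run that travels a fixed distance along $M$ has $\ell\ge c$ and $E_0=O(\delta^2)$. By (2), its truncated relative deviation from $h_{\rm DAL}$, averaged with weights $\|z_t\|^2$, is $O(\delta)$. In particular, the constant 2 in DAL cannot be replaced by another constant in such a run.

**Theorem 3.2.** Let $\gamma$ be a $C^1$ curve in a compact set $K\subset M$. Suppose that at each point of $\gamma$ the convex hull of $\nabla_M\lambda_1,\dots,\nabla_M\lambda_m$ does not contain $0$. Then

$$\mathcal U(\gamma)\ \ge\ c\int_0^1\operatorname{dist}\big(\dot\gamma(\sigma),\mathcal C_{\gamma(\sigma)}\big)\,d\sigma,$$

where $c>0$ depends only on $E$ and $K$.

A run that $\delta$-follows $\gamma$ has loss $O(\delta^2)$ throughout. The theorem says that making the individual spikes small does not make their sum small.

### 3.1 Test performance

**Corollary 3.3.** Let $\psi$ be a $C^2$ test loss with $\langle\nabla\psi,\nabla_M\lambda_i\rangle<0$ on a compact set $K\subset M$, for all $i$. For sufficiently small $\delta$, every $\delta$-local run near $K$ satisfies

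$$\psi(y_0)-\psi(y_T)\le C(E_0+U).$$

Such regions occur in the quadratically parametrized linear model. Let the predictor have coefficients $x\odot x$, with $x\in\mathbb R^3$. Take the sparse ground truth $\mathbf e_3$ and the training inputs $(1,0,3)$ and $(0,1,2)$. With isotropic test inputs, the losses are

$$E=\tfrac12(x_1^2+3x_3^2-3)^2+\tfrac12(x_2^2+2x_3^2-2)^2,\qquad\psi=\|x\odot x-\mathbf e_3\|^2 .$$

Let $x^\circ$ be the minimum with positive coordinates and $x_3^2=1/100$.

**Corollary 3.4.** In this problem the following hold.

1. There is $c>0$ such that every run starting within $c$ of $x^\circ$, with steps of length at most $c$ and $U\le c$, has $\psi(\theta_t)>13$ for all $t$.
2. For every $\delta>0$ and almost every initialization sufficiently close to $x^\circ$, some run reaches $\psi\le\delta$ with all step lengths and training losses at most $\delta$.

## 4 Attaining the lower bound

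Loss-preserving steps push the gradient towards the top eigenvector. One might therefore expect monotone training from a generic point to descend only $\lambda_1$. In fact the whole spectral cone is available.

**Theorem 4.1.** Suppose that

$$\dot\gamma=\sum_ia_i(\sigma)\,b_{ii}(\gamma)+\mathcal D_\gamma(N(\sigma)),$$

where $a_i\ge0$ and $N\succeq0$ are continuous. For every $\delta>0$ there is a neighborhood of $\gamma(0)$ in $\mathbb R^D$ such that, from almost every point in it, some run $\delta$-follows $\gamma$ with

$$U\le\frac12\int_0^1\operatorname{tr}\big(\Lambda(\gamma)N\big)\,d\sigma+\delta .$$

If $N\equiv0$, the run can be chosen with strictly decreasing loss and with learning rates bounded independently of $\delta$.

The main difficulty is the last statement. To descend $\lambda_i$, we oscillate along $u_i$ with $h\approx2/\lambda_i$. The $i-1$ sharper directions are then unstable, and the nonlinearity keeps exciting them. A topological argument gives $i-1$ preliminary learning rates that keep all these directions small for as long as we need. A volume argument shows that we can then change to another eigenvector without raising the loss.

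**Corollary 4.2.** Let $\gamma$ be a $C^1$ curve in a compact set $K\subset M$.

1. Suppose that $\nabla_M\lambda_1,\dots,\nabla_M\lambda_m$ are linearly independent on $K$. The following are equivalent:
   - $\mathcal U(\gamma)=0$;
   - $\dot\gamma\in\mathcal C_\gamma$ everywhere;
   - for every $\delta>0$, some strictly decreasing run $\delta$-follows $\gamma$.
2. Suppose that the $b_{ij}$ with $i\le j$ are linearly independent on $K$. Let $\dot\gamma=\mathcal D_\gamma(N)$, where $N$ is positive definite with condition number at most $\kappa$ and has off-diagonal part $N^{\rm off}$. Then
$$c\int_0^1\|N^{\rm off}\|\,d\sigma\ \le\ \mathcal U(\gamma)\ \le\ C\kappa\int_0^1\|N^{\rm off}\|\,d\sigma ,$$
with $c,C$ depending only on $E$ and $K$.

The linear dependence in Theorem 3.2 is therefore optimal.

## 5 The trade-off between stability and training time

Inside the spectral cone, no increase of the loss is needed. We now show that avoiding increases can take a very large number of steps.

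**Definition 5.1.** A run has **spike ratio at most $R$** if $E_t\le RE_s$ for all $s\le t$.

**Theorem 5.1.** Let $\gamma$ be a $C^1$ curve in $M$ and let $\sigma_*\in[0,1)$. Suppose that $\nabla_M\lambda_1,\dots,\nabla_M\lambda_m$ are linearly independent at $\gamma(\sigma_*)$. Suppose also that $\dot\gamma(\sigma_*)=\sum_ia_ib_{ii}$, with all $a_i\ge0$ and at least two of them positive.

Then there are $\epsilon,c,\delta_1>0$ such that, for $\delta\le\delta_1$, every run that $\delta$-follows $\gamma$ with spike ratio at most $1+\epsilon$ has

$$T\ \ge\ \exp\big(\exp(c/\delta)\big).$$

The reason is that a stable run can use only one eigenvector at a time, so it must alternate about $1/\delta$ times. While it oscillates with amplitude $r$ along the sharper eigenvector, the flatter component falls to $O(r^2)$. Returning to the flatter eigenvector therefore squares the amplitude. Each step then moves only $O(r^2)$ along $M$, for the new value of $r$.

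When the eigendirections are not coupled, the flatter component decays much further.

**Theorem 5.2.** Let

$$E=\tfrac12(x_1x_2-1)^2+\tfrac12(x_3x_4-1)^2,\qquad M=\{E=0,\ x_1>x_3>1\},$$

and let $\gamma$ be a nonconstant arc of the label noise flow in $M$. There are $\epsilon,c>0$ such that, for small $\delta$, every run that $\delta$-follows $\gamma$ with spike ratio at most $1+\epsilon$ has

$$T\ \ge\ \underbrace{\exp\circ\cdots\circ\exp}_{\lfloor c/\delta\rfloor}\,(1).$$

By Theorem 4.1, such runs exist for every $\delta$. The following comparison shows that their length is caused by the stability constraint.

**Proposition 5.3.** Let $\dot\gamma=\sum_ia_i(\sigma)b_{ii}(\gamma)$ with positive Lipschitz $a_i$. There is $R<\infty$ such that, for all small $\delta$, some run with spike ratio at most $R$ and uniformly bounded learning rates $\delta$-follows $\gamma$ in $O(\delta^{-2})$ steps.

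## 6 Future work

**Multiple eigenvalues and long steps.** Our constants depend on $m$ and on the eigenvalue gaps. We do not treat crossing eigenvalues, minibatch noise, or catapults that leave the neighborhood of $M$. Lemma A.2 needs no gap, so it may be useful in the first case.

**Thresholds and practical rules.** We do not determine the spike ratio at which polynomial time becomes possible, or whether Theorem 5.1 is tight for generic losses. Theorem 4.1 is an existence result. Its learning rates depend sensitively on the initialization and are not a practical training method.

## 7 Related work

**Drift along a manifold of minima.** The use of $\Phi$ and the formula for its second derivative come from Li et al. (2022), who build on Katzenberger (1991). Arora et al. (2022) apply them to deterministic oscillations along the top eigenvector. MacDonald and Vidal (2026) give a normal form and convergence theorems for constant learning rates in any codimension. Wei and Schwab (2019) observe that injected noise which is diagonal in the Hessian eigenbasis can decrease monotone functions of the spectrum. Here the diagonal structure is a consequence of stability.

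**Continuous time models of instability.** Besides the principal flow, these include the central flow (Cohen et al., 2025), rod flow (Regis and Chewi, 2026) and edge flow (Marion, 2026). Each models a given optimizer, whereas our bounds range over all learning rate sequences.

**Benefits of instability.** Zhu et al. (2024) and Wang and Roberts (2024) connect loss spikes with better generalization. Wu et al. (2024) prove that monotone descent limits the speed of constant-step gradient descent on logistic regression. Lower bounds for step size schedules, such as Ma and Chen (2026) and Jeong and Hong (2026), concern convergence rates on convex losses. We know of no earlier bound, valid for all schedules, on the total loss increase needed for a prescribed implicit bias.

**Step sizes on quadratics.** On a quadratic, DAL is twice the step of Dai and Yang (2006), and the loss-preserving step is twice the exact line search step. Tracking the distribution over eigendirections goes back to Akaike (1959). The tendency of the doubled line search step to align the gradient with the top eigenvector is known (Raydan and Svaiter, 2002; De Asmundis et al., 2013). Lemma A.2 is a quantitative form of this tendency that allows arbitrary steps.

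**Dynamical systems.** Using a parameter to remain near an unstable orbit is the idea of Ott et al. (1990). Generic alignment of the NGF with its slowest eigenvector is classical; see Bégout et al. (2026) for a recent treatment.

## 8 Conclusion

We studied gradient descent with short steps near a manifold of minima with simple nonzero eigenvalues and independent eigenvalue gradients. In this setting, monotone training follows exactly the curves whose velocity lies in the spectral cone. Leaving the cone costs a total loss increase that does not vanish with the size of the spikes. Mixing eigenvalue gradients inside the cone requires either spikes of a definite relative size or at least doubly exponential time. No choice of learning rates removes these costs.

## A Proofs

We use two classical results.

- **Smoothness of the limit map** (Fenichel, 1979; Falconer, 1983). Let $M$ be a smooth manifold of equilibria of a smooth vector field. Suppose that the linearization at each point has $\operatorname{codim}M$ eigenvalues with negative real part. Then the limit map is defined and smooth near $M$.
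- **The Poincaré–Miranda theorem** (Miranda, 1940). A continuous map $f:[-1,1]^k\to\mathbb R^k$ has a zero if, for each $j$, $f_j$ is positive on one of the faces $\alpha_j=\pm1$ and negative on the other.

Fix a compact neighborhood $K'$ of $K$ in $M$. Choose $\lambda_\pm>0$ with $\lambda_-\le\lambda_m$ and $\lambda_1\le\lambda_+$ on $K'$, and set $\bar h=4/\lambda_-$. On the variables $\theta,y,w,\xi,E$, a prime denotes the value after one step.

### A.1 Coordinates near the minima

**Lemma A.1.** Near $M$ there is a smooth map $w$ into $\mathbb R^m$ with $E=\frac12\|w\|^2$ and with $\nabla w_i=\sqrt{\lambda_i}\,u_i$ on $M$. For any such map, $(y,w)$ are coordinates near $M$. If $y\in K'$, and both $\|w\|$ and the step length are small, then

$$
\begin{aligned}
z&=-h\Lambda^{1/2}w+O(h\|w\|^2),\\
w'&=\tilde w+O\big(\|z\|(\|w\|+\|z\|)\big),\qquad\tilde w:=(I-h\Lambda(y))w,\\
y'&=y+\mathcal D_y(zz^T)+O\big(\|z\|^2(\|w\|+\|z\|)\big).
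\end{aligned}\tag{4}
$$

*Proof.* The map $\Phi$ fixes $M$ and satisfies $\partial\Phi\,\nabla E=0$. Differentiating this identity at $y\in M$ gives $\partial\Phi(y)=P_y$. Differentiating it twice gives

$$(\lambda_i+\lambda_j)\,\partial^2\Phi[u_i,u_j]+P_y\nabla^3E[u_i,u_j]=0 .$$

Thus $b_{ij}=\frac12\partial^2\Phi[u_i,u_j]$. Since $\lambda_i$ is simple, $P_y\nabla^3E[u_i,u_i]=\nabla_M\lambda_i$.

The functions $y$ and $v_i=\sqrt{\lambda_i(y)}\,u_i(y)^T(\theta-y)$ are coordinates near $M$. Taylor's formula gives $E=\frac12v^TG(y,v)v$, with $G$ smooth and symmetric and $G(y,0)=I$. Take $w=G^{1/2}v$.

For any $w$ as in the statement, $(y,w)$ has invertible differential along $M$ and so gives coordinates. Moreover,

$$\nabla E=\sum_iw_i\nabla w_i=\sum_i\sqrt{\lambda_i}\,w_iu_i+O(\|w\|^2).$$

This gives the first line of (4), and $\theta'-\theta=\sum_iz_iu_i+O(\|z\|\|w\|)$. Expand $w$ to first order and $\Phi$ to second order. The first order term of $\Phi$ vanishes, and the other two lines follow. ∎

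In particular $\|z\|\asymp h\|w\|$. For small $\|w\|$ and short steps, (4) implies:

- **(S)** If $h\le1/\lambda_+$, then $E-E'\ge ch\|w\|^2$.
- **(B)** If $h\le\bar h$, then $\|w'-\tilde w\|\le Ch\|w\|^2$.
- **(L)** If $h>\bar h$, then $\|w'\|\ge\frac12h\lambda_-\|w\|\ge2\|w\|$.

For $w\ne0$ we also have the identity

$$\|\tilde w\|^2-\|w\|^2=h(h-h_*)\|\Lambda w\|^2,\qquad h_*=\frac{2w^T\Lambda w}{\|\Lambda w\|^2}\in\Big[\frac2{\lambda_+},\frac2{\lambda_-}\Big].\tag{5}$$

### A.2 The cross terms: proof of Theorem 3.1

Define

$$A_j(w)=\|(w_1,\dots,w_j)\|,\qquad B_j(w)=\|(w_j,\dots,w_m)\|,$$

$$V(w)=\|w\|\sum_{j=1}^m\big(A_j(w)-B_j(w)\big).$$

Then $|V(w)|\le m\|w\|^2$ and $|V(w)-V(v)|\le C(\|w\|+\|v\|)\|w-v\|$.

**Lemma A.2.** For $0<h\le\bar h$,

$$c\,h\|w\|\,\|w+\tilde w\|\le V(\tilde w)-V(w)+C\,\big|\|\tilde w\|^2-\|w\|^2\big| .$$

*Proof.* By homogeneity take $\|w\|=1$. If $h\le1/\lambda_+$, then $1-\|\tilde w\|^2\ge h\lambda_-$ and the other terms are $O(h)$, so the inequality holds.

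If $h\ge1/\lambda_+$, then (5) gives $|h-h_*|\le C|\|\tilde w\|^2-1|$. All terms are Lipschitz in $h$, so it suffices to treat $h=h_*$. In that case $\|\tilde w\|=1$. Put $k=\lambda_-/\lambda_+$.

If $h\lambda_j\ge2$, then $|1-h\lambda_l|\ge h\lambda_j-1$ for all $l\le j$. Hence

$$A_j(\tilde w)-A_j(w)\ge(h\lambda_j-2)|w_j| .$$

If $h\lambda_j<2$, then for all $l\ge j$,

$$1-|1-h\lambda_l|=\min(h\lambda_l,\,2-h\lambda_l)\ge k(2-h\lambda_j).$$

Hence

$$B_j(w)-B_j(\tilde w)\ge k(2-h\lambda_j)|w_j| .$$

Both vectors satisfy $A_j^2+B_{j+1}^2=1$, where $B_{m+1}=0$. If $h\lambda_j\ge2$, then $A_j$ does not decrease. Otherwise $B_{j+1}$ does not increase, which is equivalent. So no $A_j$ decreases and no $B_j$ increases. Summing over $j$ gives

$$V(\tilde w)-V(w)\ge k\sum_j|2-h\lambda_j||w_j|\ge k\|w+\tilde w\| .$$

Since $h\le\bar h$, the lemma follows. ∎

Let $q$ be the summand of (2) for one step, and first suppose $h\le\bar h$. We have

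$$h(\lambda_i-\lambda_j)w_iw_j=w_i(w_j+\tilde w_j)-w_j(w_i+\tilde w_i)$$

and

$$\Big|\frac h{h_{\rm DAL}}-1\Big|\le\frac{\|(2I-h\nabla^2E)\nabla E\|}{2\|\nabla E\|}\le C\,\frac{\|w+\tilde w\|+\|w\|^2}{\|w\|}.$$

The eigenvalue gaps are bounded below on $K'$, so

$$q\le Ch\|w\|\|w+\tilde w\|+Ch\|w\|^3 .$$

Lemma A.2 and (B) now give

$$cq\le V(w')-V(w)+C|E'-E|+Ch\|w\|^3 .$$

If $h\le1/\lambda_+$, the last term is at most $C|E'-E|$ by (S). Otherwise it is at most $C\delta\|z\|^2$. Therefore

$$cq\le V(w')-V(w)+C|E'-E|+C\delta\|z\|^2.\tag{6}$$

If $h>\bar h$, then (L) bounds each of $q$, $|V(w)|$ and $|V(w')|$ by $C(E'-E)$. So (6) holds for every step.

Sum (6) over the run. Since $\sum_t|E_{t+1}-E_t|\le E_0+2U$ and $E_T\le E_0+U$, we obtain (2). Combining (2) with (4) gives (3). ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

We may assume $\mathcal U(\gamma)<\infty$. Take runs that $\delta$-follow $\gamma$, with $\delta\to0$ and $U\to\mathcal U(\gamma)$. They are $C_\gamma\delta$-local, where $C_\gamma$ denotes constants that may depend on $\gamma$.

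For an interval $I\subset[0,1]$, the steps with $\sigma_t\in I$ are consecutive. Their total displacement in $y$ equals the increment of $\gamma$ over $I$, up to $C_\gamma\delta$.

By separation and compactness, we can partition $[0,1]$ into finitely many intervals $I$, each with a vector $v_I$ such that $\langle v_I,b_{ii}\rangle\ge1$ near $\gamma(I)$ for all $i$. Take the inner product of (3) with $v_I$, and sum over the steps and the intervals. This gives

$$\ell\le C_\gamma(1+U+\delta\ell).$$

So $\ell$ stays bounded, and $\limsup\sum_t\|\mathrm{err}_t\|\le C\,\mathcal U(\gamma)$.

Now use $n$ equal intervals, and freeze $b_{ii}$ at the left endpoint of each. By (3),

$$\sum_{k<n}\operatorname{dist}\Big(\gamma(\tfrac{k+1}n)-\gamma(\tfrac kn),\ \mathcal C_{\gamma(k/n)}\Big)\le\sum_t\|\mathrm{err}_t\|+C_\gamma\big(\tfrac1n+\delta\big)\ell+C_\gamma n\delta .$$

Let $\delta\to0$ and then $n\to\infty$. The vectors $v_I$ bound the coefficients of the nearest points in the cones, so $\operatorname{dist}(\dot\gamma,\mathcal C_\gamma)$ is continuous. The left side therefore converges to its integral. This proves Theorem 3.2.

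Under the hypothesis of Corollary 3.3, $\langle\nabla\psi,b_{ii}\rangle\ge c$ near $K$. Hence

$$\psi(y_{t+1})-\psi(y_t)\ge c\|z_t\|^2-C\|\mathrm{err}_t\|-C\|z_t\|^4 .$$

Summing gives $\psi(y_T)-\psi(y_0)\ge(c-C\delta)\ell-C(E_0+U)$, which proves the corollary for small $\delta$. ∎

### A.4 Changing direction while the loss decreases

**Lemma A.3.** Let $\mu_1>\dots>\mu_n>0$ and $d\in(\mathbb R\setminus\{0\})^n$. There are between $n$ and $2n$ positive numbers $\tau_k$ with

$$\prod_k(1-\tau_k\mu_j)=d_j\qquad\text{for all }j .$$

For each sign pattern of $d$, they depend smoothly on $(\mu,d)$.

*Proof.* Put $\mu_{n+1}=0$. The factor $1-2x/(\mu_j+\mu_{j+1})$ is negative at $\mu_1,\dots,\mu_j$ and positive at the other nodes. These sign patterns generate $\{\pm1\}^n$. So some product $p_1$ of distinct such factors makes $d_j/p_1(\mu_j)$ have sign $(-1)^{n+1-j}$.

Let $p_2$ be the polynomial of degree at most $n$ with $p_2(0)=1$ and $p_2(\mu_j)=d_j/p_1(\mu_j)$. It has a simple root in each interval $(\mu_{j+1},\mu_j)$. Take the $\tau_k$ to be the reciprocals of the roots of $p_1$ and $p_2$. ∎

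**Lemma A.4.** There is a countable dense set $\mathcal H\subset(0,\infty)$ with the following property. For every null set $\mathcal N\subset\mathbb R^D$ and almost every $\theta_0$, no run from $\theta_0$ with learning rates in $\mathcal H$ meets $\mathcal N$.

*Proof.* Each $\theta$ belongs to at most $D$ of the sets $\{\det(I-h\nabla^2E)=0\}$. Their Gaussian measures therefore sum to at most $D$, so all but countably many are null. Choose $\mathcal H$ among the values of $h$ for which the set is null.

For $h\in\mathcal H$, the gradient step is a local diffeomorphism off a null set. Preimages of null sets are therefore null. There are only countably many finite sequences in $\mathcal H$. ∎

Each construction below produces a finite run whose required properties survive small changes of its learning rates. We may therefore move those rates into $\mathcal H$ before the next construction begins. By Lemma A.4, this avoids any null set fixed in advance.

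Call $\theta_0$ **steerable** if, for every unit vector $v\in\mathbb R^m$ and every $\eta>0$, there is a strictly decreasing run from $\theta_0$, with rates at most $\bar h$, such that

$$\ell<\eta,\qquad0<\|w_T\|<\eta,\qquad\min_\pm\Big\|\frac{w_T}{\|w_T\|}\pm v\Big\|<\eta .$$

By (4), such a run moves $y$ by $O(\eta)$.

**Lemma A.5.** There is $\delta_0>0$ such that almost every point with $y\in K$ and $\|w\|\le\delta_0$ is steerable.

*Proof.* Use the coordinates $\rho=w_m$ and $\xi_j=w_j/w_m$ for $j<m$. Then $E=\frac12\rho^2(1+\|\xi\|^2)$.

**Step 1: the NGF sends $\xi$ to zero.** On a fiber of $\Phi$, the NGF is $\dot w=-\Lambda w+F(w)$, with $F=O(\|w\|^2)$ and $\partial F=O(\|w\|)$. For small $w(0)$, Gronwall's inequality gives

$$\|w(t)\|\le2e^{-\lambda_mt}\|w(0)\|,\qquad\|\partial w(t)/\partial w(0)\|\le2e^{-\lambda_mt}.$$

By variation of constants, $e^{\lambda_mt}w_j(t)\to0$ for $j<m$, while

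$$e^{\lambda_mt}w_m(t)\to w_m(0)+\int_0^\infty e^{\lambda_ms}F_m(w(s))\,ds .$$

The derivative of this limit in $w_m(0)$ is $1+O(\|w(0)\|)>0$. By Fubini's theorem, the limit vanishes only on a null set $\mathcal N_0$. Outside $\mathcal N_0$ we have $(\rho,\xi)\to0$.

**Step 2: blocks of steps.** Let $\mu_j=\lambda_j-\lambda_m$. For $\tau>0$, take $h=\tau/(1+\tau\lambda_m)<1/\lambda_m$. In the limit $\rho\to0$, this step divides $\rho$ by $1+\tau\lambda_m$ and multiplies $\xi_j$ by $1-\tau\mu_j$.

For $d\in(\mathbb R\setminus\{0\})^{m-1}$, take the steps supplied by Lemma A.3, computed at the value of $y$ before the first of them. By (4) and smooth division by $\rho$, this block has the form

$$\Pi_d(y,\rho,\xi)=\big(y+\rho^2f_1,\ \ \rho(k_d(y)+\rho f_2),\ \ d\odot\xi+\rho f_3\big),\tag{7}$$

where the $f_i$ are smooth across $\rho=0$ and $0<k_d<1$.

We use only $d$ with $1\le|d_j|\le2$, so the $\tau_k$ lie in a compact subset of $(0,\infty)$. Hence there is $a>0$ with the following property. If $y\in K'$, $\|\xi\|_\infty\le a$ and $0<|\rho|\le a$, then every step of the block strictly lowers the loss, and the block shrinks $|\rho|$ by a factor bounded away from 1.

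**Step 3: a volume argument.** Let $d=(1,\dots,1)+\mathbf e_j/n$. At $\rho=0$, the map $\Pi_d$ is injective and is a local diffeomorphism. By compactness, for small $\rho_n$ it is injective on

$$X=\{y\in K',\ 0<|\rho|\le\rho_n,\ \|\xi\|_\infty\le a\}.$$

In the coordinates $(y,\log|\rho|,\xi)$, its Jacobian determinant is $1+1/n+O(\rho)$. Decrease $\rho_n$ so that this is at least $1+1/(2n)$ on $X$.

Let $\mathcal N_{j,n}$ be the set of points whose $\Pi_d$-orbit stays in $X$ forever. Fix $r>0$ and consider its part with $|\rho|\ge r$. After $k$ blocks, the volume of this part has grown by a factor of at least $(1+1/(2n))^k$. Its image lies in $X\cap\{|\rho|\ge rc^k\}$, which has volume $O(k)$. So this part is null, and therefore $\mathcal N_{j,n}$ is null.

**Step 4: steering.** Apply Lemma A.4 to $\mathcal N_0\cup\bigcup_{j,n}\mathcal N_{j,n}$. We may assume that $v$ has no zero entry. Set

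$$\xi_j^*=\frac{v_j/v_m}{1-\tau_*\mu_j(y_0)},$$

with $\tau_*$ so large that $\|\xi^*\|_\infty<a/4$ and $(1+\tau_*\lambda_-)|v_m|>2$. Choose $n$ large and then $\zeta>0$ small.

By Step 1, a sufficiently small constant learning rate reaches $|\rho|,\|\xi\|<\zeta$, with $\ell<\zeta$ and strictly decreasing loss.

For $j=1,\dots,m-1$ in turn, iterate the block of Step 3 until $|\xi_j|>|\xi_j^*|$. Since $\rho$ decays geometrically, (7) shows that $y$, $\ell$ and the other coordinates of $\xi$ change by $O(\zeta)$ in total. So the orbit stays in $X$ until the stopping condition holds. It starts outside $\mathcal N_{j,n}$, so it stops, and then $|\xi_j|\le(1+1/n)|\xi_j^*|+O(\zeta)$.

One block with $d\in\{\pm1\}^{m-1}$ corrects the signs and gives $\xi=\xi^*+O(1/n+\zeta)$. A last step with $\tau=\tau_*$ brings the direction of $w$ arbitrarily close to $\pm v$. It multiplies the loss by a number close to $(1+\tau_*\lambda_m)^{-2}v_m^{-2}<1/4$. ∎

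### A.5 Oscillating along one eigenvector

**Lemma A.6.** There is $\nu_0>0$ with the following property. Let $0<\nu\le\nu_0$, let $v\in\mathbb R^m$ be a unit vector, and let $\theta_0$ be steerable with $y_0\in K$. Then some run from $\theta_0$ satisfies

$$\max_t\|y_t-y_0\|\le C\nu,\qquad y_T=y_0+\nu\,\mathcal D_{y_0}(vv^T)+O(\nu^{3/2}).$$

Every step but the last strictly lowers the loss, and $E_T\le\frac\nu2v^T\Lambda(y_0)v+C\nu^{3/2}$. If $v=\mathbf e_i$, the run can be chosen so that every step strictly lowers the loss and has $h\le\bar h$.

*Proof.* We begin with a steering run with $\ell<\nu^2$, and continue with steps satisfying $\|w\|+\|z\|\le C\sqrt\nu$. By (4), the claims about $y$ follow if these later steps satisfy

$$\sum_tz_tz_t^T=\nu vv^T+O(\nu^2).\tag{8}$$

For general $v$, steer until $w$ is sufficiently small and $\Lambda^{1/2}w$ is almost parallel to $v$. Then take one step with $\|z\|^2=\nu$. This gives (8), and the second line of (4) gives the bound on $E_T$.

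Now let $v=\mathbf e_i$. Write $r=\|w\|$ and $\xi_j=w_j/w_i$ for $j\ne i$.

**The loss-preserving step.** The quotient $(E'-E)/(hw_i^2)$ extends smoothly to $w_i=0$ as a function of $(y,w_i,\xi,h)$. By (5), it is there a positive multiple of $h-h_*$. So for small $r$ it is increasing in $h\in[1/\lambda_+,\bar h]$, with a unique zero

$$h_\circ=2/\lambda_i+O(\|\xi\|^2+r)$$

that depends continuously on the point. The step with rate $h_\circ$ preserves $r$, has $\|z\|\asymp r$, and satisfies

$$\xi_j'=\Big(\frac{2\lambda_j}{\lambda_i}-1+O(\|\xi\|^2)\Big)\xi_j+O(r).$$

The number $2\lambda_j/\lambda_i-1$ exceeds 1 for $j<i$ and lies in $(-1,1)$ for $j>i$. Take $\beta$ small and $r$ small compared with $\beta$. On the box $\|\xi\|_\infty\le\beta$ we then have

$$|\xi_j'|<\beta\quad(j>i),\qquad\qquad\xi_j=\pm\beta\ \Rightarrow\ \pm\xi_j'>\beta\quad(j<i).\tag{9}$$

**A family of starting points.** Let $\beta=\zeta^3$ with $\zeta$ small. Steer close to the direction with $\xi_j=\zeta$ for $j<i$ and $\xi_j=0$ for $j>i$. Call the resulting radius $r_0$. For $\alpha\in[-1,1]^{i-1}$, take the steps

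$$h_l=\frac{1-\zeta\alpha_l}{\lambda_l(y_0)},\qquad l=1,\dots,i-1 .$$

These steps lower the loss, because $\xi$ stays $O(\zeta)$ and $h_l\lambda_i$ lies in a compact subset of $(0,1)$. They leave $r\asymp r_0$.

In the limit of exact steering and $r_0\to0$, they give $\xi_j=0$ for $j>i$, and

$$\xi_j=\zeta^2\alpha_j\,\frac{\prod_{l<i,\ l\ne j}(1-h_l\lambda_j)}{\prod_{l<i}(1-h_l\lambda_i)}\qquad(j<i).$$

The fraction has constant sign and is bounded away from zero, uniformly in small $\zeta$. So with accurate enough steering, $|\xi_j|<\beta$ for $j>i$. For $j<i$, we get $\xi_j>\beta$ on one of the faces $\alpha_j=\pm1$ and $\xi_j<-\beta$ on the other.

**Choosing $\alpha$.** Define *clipping* as projecting each $\xi_j$ with $j<i$ onto $[-\beta,\beta]$, while keeping $y$, $r$ and the sign of $w_i$. Clip the starting points. Then apply the loss-preserving step followed by clipping $\lceil C_1\nu/r_0^2\rceil$ times, where $C_1$ is large enough that $\sum\|z\|^2>\nu$. The coordinate $y$ moves by $O(\nu)$, so it stays in $K'$.

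The final point is continuous in $\alpha$. By (9), a coordinate $\xi_j$ with $j<i$ that reaches $\pm\beta$ stays there. The Poincaré–Miranda theorem therefore gives an $\alpha$ for which all these coordinates end at 0. Clipping never changed this orbit, so it is a true run that stays in the box. For $i=1$, no choice is needed.

Stop the loss-preserving steps when their sum of $\|z\|^2$ first exceeds $\nu$. The error in (8) is then $O((\beta+r_0)\nu+r_0^2)$, which we can make smaller than $\nu^2$. The bound on $E_T$ holds for small $r_0$.

Finally, replace the rule $h_\circ$ by $(1-\zeta')h_\circ$. For small enough $\zeta'>0$, this changes the finite run arbitrarily little and makes every step strictly lower the loss. ∎

### A.6 Proofs of Theorem 4.1 and Corollaries 4.2 and 3.4

**Theorem 4.1.** Let $K$ be a compact neighborhood of the curve. We perform $n$ rounds. In round $k=0,\dots,n-1$, apply Lemma A.6 as follows:

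- for each $i$, use its strictly decreasing version with $v=\mathbf e_i$ and $\nu=a_i(k/n)/n+n^{-2}$;
- for each nonzero term $\nu vv^T$ in a spectral decomposition of $N(k/n)/n$, use its general version.

By Lemmas A.4 and A.5, for almost every $\theta_0$ we can arrange that each application starts at a steerable point. The round changes $y$ by

$$\frac1n\Big(\sum_ia_i(k/n)\,b_{ii}(y)+\mathcal D_y(N(k/n))\Big)+O(n^{-3/2}).$$

This is a perturbed Euler scheme for the equation of $\gamma$. Its vector field is continuous in $\sigma$ and Lipschitz in $y$. By Gronwall's inequality, the error is at most $C\|y_0-\gamma(0)\|+o(1)$ as $n\to\infty$. In particular, $y$ remains in $K$.

The loss never exceeds $\max(E_0,C/n)$, and round $k$ contributes at most

$$\frac1{2n}\operatorname{tr}\big(\Lambda(y)N(k/n)\big)+O(n^{-3/2})$$

to $U$. Set $\sigma_t=k/n$ during round $k$ and $\sigma_T=1$. A small neighborhood of $\gamma(0)$ and a large $n$ give the theorem. If $N\equiv0$, only the strictly decreasing version of Lemma A.6 is used. ∎

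**Corollary 4.2.** Under linear independence, a continuous velocity in $\mathcal C_\gamma$ has continuous coefficients. Part 1 then follows from Theorems 3.2 and 4.1.

In part 2, independence makes $N$ continuous and gives $\operatorname{dist}(\mathcal D(N),\mathcal C)\ge c\|N^{\rm off}\|$. Theorem 3.2 gives the lower bound.

For the upper bound, let $s=\|N^{\rm off}\|/\lambda_{\min}(N)$, using the operator norm. The diagonal part of $N$ satisfies $N-N^{\rm off}\preceq(1+s)N$. Hence $A=(N-N^{\rm off})/(1+s)$ is diagonal, $0\preceq A\preceq N$, and

$$\operatorname{tr}(N-A)\le s\operatorname{tr}N\le m\kappa\|N^{\rm off}\| .$$

Apply Theorem 4.1 to the decomposition $A+(N-A)$. ∎

**Corollary 3.4.** The minima with positive coordinates form the curve

$$M=\big\{\big(\sqrt{3(1-\tau)},\sqrt{2(1-\tau)},\sqrt\tau\big):0<\tau<1\big\},$$

on which $\psi=14(1-\tau)^2$. The nonzero Hessian eigenvalues are those of the Gram matrix of the two residuals,

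$$4\begin{pmatrix}3+6\tau&6\tau\\6\tau&2+2\tau\end{pmatrix},\qquad\text{namely}\qquad\lambda_{1,2}=10+16\tau\pm2\sqrt{1+8\tau+160\tau^2}.$$

They are positive and distinct. Both have positive derivative when $320\tau^2+16\tau<1$, which holds for $\tau\le1/30$. So Corollary 3.3 applies on the arc $K=\{1/50\le\tau\le1/30\}$.

For part 1, we have $E_t\le E_0+U=O(c)$. The loss is coercive, so the distance of the run from the zero set tends to 0 with $c$. Suppose that $x_3^2$ reaches $1/30$. Consider the part of the run between the first such time and the last earlier time with $x_3^2\le1/50$.

The steps are short, so this part stays near one of the eight reflections of $K$. By symmetry, assume it is $K$. Along this part, $\psi(y)$ falls by an amount bounded away from zero. This contradicts Corollary 3.3 for small $c$. Thus $x_3^2<1/30$ throughout, and $\psi\ge14(29/30)^2-o(1)>13$.

For part 2, the function $J=\log x_3-3\log x_1-2\log x_2$ satisfies $\langle\nabla J,\nabla E\rangle=0$, so $J\circ\Phi=J$. It has positive derivative in $\tau$ along $M$. The vector $v=(2x_1,-3x_2,0)$ is normal to $M$, and therefore

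$$\langle\nabla J,\partial^2\Phi[v,v]\rangle=\nabla^2J[v,v]=30>0 .$$

So every compact arc of $M$, traversed with increasing $\tau$, solves $\dot\gamma=\mathcal D_\gamma(N)$ for a continuous $N\succeq0$. Apply Theorem 4.1 to an arc from $x^\circ$ to a point with $\tau$ close to 1. ∎

### A.7 Training time: proofs of Theorems 5.1 and 5.2

Choose $p<q$ with $a_p,a_q>0$, and take $\epsilon\le1$. By (L), every step has $h\le\bar h$. By (S), a step that raises the loss has $h>1/\lambda_+$, so it raises the loss by at most $\epsilon E_t\le C\epsilon\|z_t\|^2$. Hence $U\le C\epsilon\ell$ on every consecutive part of the run. The spike ratio also gives

$$\|w_t\|\le2\|w_s\|\qquad(s\le t).\tag{10}$$

**Step 1: every short window uses both eigenvectors.** Take $n=\lfloor\eta/(L\delta)\rfloor$ consecutive half-open intervals of length $L\delta$ in $[\sigma_*,\sigma_*+\eta]$. A *window* consists of the steps whose $\sigma_t$ lies in one of these intervals.

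In a window, put $Z_i=\sum_tz_{t,i}^2$ and $Z=\sum_iZ_i$. Apply (3) to the window, and compare its displacement with $L\delta\,\dot\gamma(\sigma_*)$. Linear independence gives

$$\sum_i|Z_i-L\delta a_i|\le C\delta+\omega\,(L\delta+Z),$$

where $C$ does not depend on $L$, and $\omega\to0$ as $\eta,\epsilon,\delta\to0$.

Fix $L$ large and $\eta$ small. From now on constants may depend on them. For all small $\epsilon$ and $\delta$, every window satisfies

$$Z\le C\delta,\qquad Z_p,Z_q\ge\delta,\qquad\sum_t\sum_{i\ne j}|z_{t,i}z_{t,j}|\le C(\epsilon+\delta)\delta.\tag{11}$$

The last bound comes from (2).

**Step 2: high and low times.** Write $B=B_q$ for the norm of the components $q,\dots,m$. Call a time *high* if $B(w_t)>\beta\|w_t\|$, and *low* if $B(w_t)\le\frac\beta4\|w_t\|$. We choose $\beta$ small, then $\epsilon$, then $\delta_1$.

At a time that is not high, $|z_q|\le C(\beta+\delta)\|z\|$. By (11), *every window contains a high time*.

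At a time that is not low, $\sum_{j\ge q}|z_j|\ge c\beta\|z\|$. Thus $z_p^2\le C\beta^{-1}\sum_{j\ge q}|z_pz_j|$. By (11), these times contribute at most $\delta/2$ to $Z_p$, so the low times contribute at least $\delta/2$.

Let $r_k$ be the value of $\|w\|$ at the start of window $k$. Then $0<r_k\le C\delta$. By (10), $z_{t,p}^2\le Ch_tr_k^2$ in that window. Therefore

$$\sum_{\text{low }t\text{ in window }k}h_t\ \ge\ \frac{c\delta}{r_k^2}\ \ge\ \frac c{r_k}.\tag{12}$$

**Step 3: the flatter components decay.** At a time that is not high, $h_*\le2/\lambda_{q-1}+C\beta^2$. The spike ratio, (B) and (5) give $h\le h_*+C(\epsilon+\delta)$. Since $\lambda_q<\lambda_{q-1}$, it follows that $h\lambda_q\le2-c$. Thus $|1-h\lambda_j|\le1-ch$ for $j\ge q$, and

$$B(w')\le(1-ch)B(w)+Ch\|w\|^2.\tag{13}$$

**Step 4: the amplitude is squared.** Fix $k\le n-2$ and write $r=r_k$. We cover the low times of window $k$ by successive intervals $[t_0,t_1)$. Each begins at the first low time not yet covered and ends at the next high time. All of them end before window $k+2$, because window $k+1$ contains a high time.

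Let $S=\sum_{t_0\le t<t_1}h_t$. By (10) and (13),

$$B(w_{t_1})\le e^{-cS}B(w_{t_0})+Cr^2 .$$

Since $t_0$ is low and $t_1$ is high,

$$\|w_{t_1}\|\le\tfrac14e^{-cS}\|w_{t_0}\|+C_2r^2.$$

If one interval ends with $\|w_{t_1}\|\le2C_2r^2$, then (10) gives $r_{k+2}\le4C_2r^2$. Otherwise every interval satisfies $\|w_{t_1}\|\le\frac12e^{-cS}\|w_{t_0}\|$. By (10), the amplitude at most doubles before, between and after the intervals. Multiplying these bounds and using (12) gives $r_{k+2}\le2re^{-c/r}$. Thus

$$r_{k+2}\le\max\big(4C_2r_k^2,\ 2r_ke^{-c/r_k}\big)\le C_3r_k^2.\tag{14}$$

For small $\delta$ we have $C_3r_1\le1/2$. Hence $C_3r_{2j+1}\le2^{-2^j}$ whenever $2j+1\le n$. By (12) and $h_t\le\bar h$, we have $T\ge c/r_{2j+1}$. Since $n\ge c/\delta$, this proves Theorem 5.1. ∎

**Theorem 5.2.** Here $\lambda_1=x_1^2+x_1^{-2}>\lambda_2=x_3^2+x_3^{-2}$. Their gradients along $M$ are nonzero and orthogonal, so the preceding proof applies with $p=1$ and $q=2$.

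In Lemma A.1 we may take $w=(x_1x_2-1,\ x_3x_4-1)$. Then

$$w_2'=w_2\big(1-h(x_3^2+x_4^2)+h^2w_2x_3x_4\big)=w_2\big(1-h\lambda_2+O(h\delta)\big).$$

So (13) holds without its last term, and we may take $C_2=0$ in (14). This gives $r_{k+2}\le2r_ke^{-c/r_k}$.

The numbers $X_k=c/r_k$ are at least 2 for small $\delta$, and therefore $X_{k+2}\ge e^{X_k}$. There are at least $c/\delta$ windows, and $T\ge cX_k$ for each of them. The tower bound follows after decreasing $c$. ∎

### A.8 Proof of Proposition 5.3

Apply Lemma A.3 with $\mu_j=\lambda_j(y)$, and use the $\tau_k$ as learning rates. For $d$ near $\{\pm1\}^m$, (4) shows that this block sends $w$ to $d\odot w+O(\|w\|^2)$, and that

$$\sum_tz_tz_t^T=\operatorname{diag}(w)\,Q(y,d)\operatorname{diag}(w)+O(\|w\|^3).$$

The matrix $Q$ is smooth, and the first step of the block makes its diagonal positive. Define

$$g_i(y)=2^m\sum_{d\in\{\pm1\}^m}Q_{ii}(y,d),\qquad v_i(\sigma)=\sqrt{\frac{a_i(\sigma)}{g_i(\gamma(\sigma))}}.$$

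Fix an Eulerian circuit of the complete directed graph, with loops, on $\{\pm1\}^m$. Let $r=n^{-1/2}$. Start at $y=\gamma(0)$ and $w=r\,s\odot v(0)$, where $s$ is the first vertex, and traverse the circuit $n$ times. On the edge $s\to\tilde s$ of traversal $k$, use the block determined by

$$d\odot w=r\,\tilde s\odot v(k/n).$$

Each block aims at a prescribed value of $w$, so errors in $w$ do not accumulate. At the start of each block, $w=r\,s\odot v(k/n)+O(r^2)$ and $d=s\odot\tilde s+O(r)$.

Each pair $(s,\,s\odot\tilde s)$ occurs exactly once in a traversal, and $\sum_ss_is_j=0$ for $i\ne j$. One traversal therefore changes $y$ by

$$\frac1n\sum_ia_i(k/n)\,\frac{g_i(y)}{g_i(\gamma(k/n))}\,b_{ii}(y)+O(r^3).$$

This is a perturbed Euler scheme for a Lipschitz equation solved by $\gamma$. By Gronwall's inequality, the run $O(r)$-follows $\gamma$. It has $O(r^{-2})$ steps.

Each block has boundedly many steps with bounded rates, and begins and ends with $\|w\|\asymp r$. Each step increases $\|w\|$ by at most a constant factor, so $\|w\|\asymp r$ throughout. The spike ratio is therefore bounded. Taking $r\asymp\delta$ with a sufficiently small constant completes the proof. ∎
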